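\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\gH}{\mathcal H}
\newcommand{\gN}{\mathcal N}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\diag}{\operatorname{diag}}

\title{\textbf{Implicit Graph Neural Diffusion Networks:\\ Sharp Generalization Bounds at Every Diffusion Strength}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirichlet implicit graph neural networks (DIGNNs) compute node representations as the equilibrium of a diffusion with a learned graph Laplacian.
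Fu, Dupty, Dong and Lee stated a transductive generalization bound for this equilibrium which diverges as the regularization weight $\mu$ decreases to the top eigenvalue of the Laplacian.
We prove a bound that holds for every $\mu>0$ and give matching lower bounds.
Let $\kappa$ bound the learned edge kernel divided by $\mu$, let $p$ be the effective number of Laplacian parameters, and let $N$ be the smaller of the training and test sizes on a graph with $n$ nodes.
When $p\log n\le N$ and $p\le n^{0.99}$, the worst-case uniform generalization gap has exact order
\[
N^{-1/2}+\sqrt{p/N}\,\min\{\kappa,\sqrt\kappa,\sqrt{\log n}\}.
\]
In particular, the bound $\sqrt{p\log n/N}$ needs neither a contraction condition nor a bound on the Laplacian parameters.
We also show that the earlier dimension-free bound is false as stated.
Under its norm constraints we prove a width-free replacement, which is optimal up to logarithms for spectrally normalized models in the contractive regime.
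\end{abstract}

\section{Introduction}
Implicit graph neural networks (GNNs) define node representations through a fixed-point equation, so a single layer can carry information across a whole graph \citep{gu}.
The DIGNN model of \citet{fu} also learns the geometry in which this information spreads.
Given embeddings $X\in\R^{n\times d}$, its implicit layer solves $Z=X-\mu^{-1}\Delta_\Phi Z$, where $\Delta_\Phi$ is a graph Laplacian with trainable parameters $\Phi$.
Smaller values of $\mu$ give stronger smoothing and a longer range.

The main theorem of \citet[Theorem~5.6 and Corollary~5.8]{fu} bounds the difference between test and training error after $T$ fixed-point steps by
\begin{equation}\label{eq:old}
\frac{\rho c_X}{\sqrt n}\sum_{t=0}^{T-1}\Big(\frac{\lambda}{\mu}\Big)^t+O\Big(\sqrt{\frac{\log(e/\delta)}{N}}\Big),
\end{equation}
with probability $1-\delta$ and uniformly over the models.
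Here $\rho$ is the Lipschitz constant of the loss composed with the output layer, and $c_X$ bounds the embeddings.
The number $\lambda$ is either the top eigenvalue $\lambda_\Phi$ of $\Delta_\Phi$ or a norm-based upper bound $\lambda_0$ on it.
At equilibrium, (\ref{eq:old}) is finite only for $\mu>\lambda$.
That work reads this as evidence that good generalization depends on fast convergence.

We determine how the gap depends on the strength of the diffusion, and the answer differs from (\ref{eq:old}) in two ways.
First, there is no singularity at $\mu=\lambda$.
The cost of learning the Laplacian grows linearly in $1/\mu$ for weak diffusion, then like $1/\sqrt\mu$, and then stops growing.
Second, the gap must depend on the embedding dimension, because a learned vertex metric can memorize the training set even when all its weights have norm at most one.

Our contributions are as follows.
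\begin{itemize}
\item We bound the gap of the equilibrium for all $\mu>0$, allowing $\mu$ and the output layer to be trained as well (Theorem~\ref{thm:main}). We also treat every finite number of iterations (Theorem~\ref{thm:finite}).
\item We prove lower bounds that match up to constants, in the number of parameters, the sample size and the diffusion strength together (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
\item We give a counterexample to (\ref{eq:old}) on an unweighted star (Proposition~\ref{prop:counter}), and a width-free bound under the same norm constraints (Theorem~\ref{thm:width}).
\end{itemize}
All proofs are in the Appendix.

\section{Related Work}
\textbf{Generalization of implicit networks.}
Apart from \citet{fu}, the closest result is that of \citet{fung}.
They obtain a parameter-counting bound for implicit networks on independent samples.
They assume bounded parameters and a fixed-point map that is contractive in the state and Lipschitz in the parameters.
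The DIGNN kernel is not Lipschitz in its parameters, even on bounded sets, and one of its weight matrices is unconstrained.
Our bounds use none of these three assumptions.

\textbf{Transductive bounds for GNNs.}
General tools for random splits were developed by \citet{elyaniv} and \citet{tolstikhin}, and sharpened recently by \citet{yang}.
Bounds for explicit GNNs include those of \citet{esser} and \citet{park}.
Our subject is the complexity of the class of learned resolvents, an input that general uniform bounds require.

\textbf{Learning the graph in semi-supervised learning.}
\citet{balcan} show that tuning a Gaussian bandwidth has pseudo-dimension $\Theta(n)$.
\citet{du} obtain $\Theta(\log n)$ for scalar hyperparameters of label propagation, including a regularization weight.
These results concern the zero-one loss over independent problem instances.
We study Lipschitz losses and matrix-valued parameters on one graph.

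\textbf{Techniques.}
Bounding dimensions by counting sign patterns follows \citet{goldberg}.
The representation of Laplacian resolvents by spanning forests is classical \citep{wilson,chebotarev}, and was used for graph Tikhonov smoothing by \citet{pilavci}.
Our lower bounds adapt the idea of bit extraction \citep{bartlett}, and the width-free bound uses random projection in the spirit of \citet{arriaga}.
The main new steps are the entropy estimates in Lemmas~\ref{lem:powers} and~\ref{lem:resolvent} and the realization of bit extraction by a DIGNN diffusion.

\section{Preliminaries and Background}
We write $a\wedge b=\min\{a,b\}$, and $\|\cdot\|$ for the Euclidean and spectral norms.
The letters $C,c$ denote positive absolute constants that may change between occurrences.
A matrix is \emph{stochastic} if it is nonnegative and its rows sum to one.
We put $\|B\|_\infty=\max_i\sum_j|B_{ij}|$.

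\subsection{Graph neural Laplacian and DIGNN}
Let $\mathcal G$ be an undirected graph on $[n]$, $n\ge2$, with weights $A_{ij}\ge0$ and degrees $D_i=\sum_jA_{ij}$. Put $P_{ij}=A_{ij}/D_i$.
The rows $x_i\in\R^d$ of $X$ are the embeddings entering the implicit layer.
As in the analysis of \citet{fu}, they are fixed before the training set is drawn.

Fix $\epsilon\in(0,1]$ and a width $h$.
Let $\Phi=(\Theta_\chi,\Theta_\phi,\Theta_\varphi)$, with $\Theta_\chi,\Theta_\varphi\in\R^{h\times d}$ and $\Theta_\phi\in\R^{h\times h}$. Set
\[
a_i=\|\Theta_\chi x_i\|,\qquad
b_{ij}=|\langle\Theta_\phi\Theta_\chi x_i,\Theta_\phi\Theta_\chi x_j\rangle|,\qquad
\omega_{ij}=\frac1{\|\Theta_\varphi(x_i-x_j)\|+\epsilon}.
\]
We always require $a_i>0$, so that the vertex metric $\chi(i)=D_i\tanh a_i$ is positive.

\begin{definition}[Graph Neural Laplacian, \citealp{fu}]
The edge kernel and the Laplacian are
\[
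k_\Phi(i,j)=\frac{\tanh\omega_{ij}\,\tanh b_{ij}}{\tanh a_i},\qquad
(\Delta_\Phi f)(i)=\sum_jP_{ij}\,k_\Phi(i,j)\,\big(f(i)-f(j)\big).
\]
\end{definition}

A DIGNN $f=(\Phi,\mu,g)$ predicts $f(i)=g(z_i)$, where $g$ is the output layer and $z_i$ is row $i$ of the solution of
\begin{equation}\label{eq:equi}
Z=X-\mu^{-1}\Delta_\Phi Z.
\end{equation}

\subsection{Transductive learning on graphs}
The labels $y_1,\dots,y_n$ are fixed.
A uniformly random set of $m$ nodes is used for training and the other $u=n-m$ nodes for testing, where $1\le m<n$.
Let $\widehat L_m(f)$ and $L_u(f)$ be the averages of $\ell(f(i),y_i)$ over these two sets. Define
\[
\Gap(\gH)=\sup_{f\in\gH}|L_u(f)-\widehat L_m(f)|,\qquad N=m\wedge u,\qquad p=d\,(d\wedge h).
\]

\begin{assumption}\label{as:graph}
The graph is connected and $\|x_i\|\le c_X$ for all $i$.
\end{assumption}
\begin{assumption}\label{as:loss}
The loss takes values in $[0,1]$ and is $\rho_\ell$-Lipschitz in the prediction.
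\end{assumption}
\begin{assumption}\label{as:out}
The output layer ranges over a family $\mathcal O$ of $\rho_g$-Lipschitz maps on $\R^d$.
There is $q\ge0$ such that, for each $\eta\in(0,1]$, the family contains an $\eta\rho_gc_X$-net of size at most $(3/\eta)^q$.
Distance here is the supremum over the representations that the models under consideration can produce.
\end{assumption}
\begin{assumption}\label{as:norm}
$\|\Theta_\chi\|\le c_\chi$ and $\|\Theta_\phi\|\le c_\phi$.
\end{assumption}
Assumptions~\ref{as:graph}--\ref{as:out} are in force throughout. Assumption~\ref{as:norm} is used only where stated.
We write $\rho=\rho_\ell\rho_g$ and
\[
\Gamma_\delta=C\,\frac{(1+\rho c_X)\sqrt q+\sqrt{\log(e/\delta)}}{\sqrt N},\qquad \delta\in(0,1).
\]

\begin{remark}[Comparison of assumptions]
The proof of (\ref{eq:old}) treats the output layer as fixed, which is the case $q=0$.
It also needs a bounded loss, through the theorem of \citet{elyaniv}.
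A trained layer $z\mapsto g_0(Wz)$ with $W\in\R^{d'\times d}$ and $\|W\|\le1$ has $q=dd'$ at equilibrium, since $\|z_i\|\le c_X$ by Lemma~\ref{lem:conv}.
\end{remark}

\section{Implicit Graph Diffusions: Convergence and Memorization}\label{sec:diff}
\subsection{Convergence analysis}
\begin{lemma}[Spectral Range]\label{lem:spec}
We have $\max_i(\Delta_\Phi)_{ii}\le\lambda_\Phi\le2\max_i(\Delta_\Phi)_{ii}$.
Under Assumption~\ref{as:norm}, put $\bar a=c_\chi c_X$ and $\alpha=c_\phi^2\bar a$. Then $k_\Phi\le K$ and $\lambda_\Phi\le2K$, where
\[
K:=\max\Big\{\alpha,\frac{\tanh(\alpha\bar a)}{\tanh\bar a}\Big\}\ \le\ K_+:=\frac{\alpha\bar a}{\tanh\bar a}\ \le\ \alpha\cosh\bar a=:\frac{\lambda_0}2 .
\]
Moreover $K\le\max\{1,\alpha\}$.
\end{lemma}
The number $\lambda_0$ is the norm-based constant in (\ref{eq:old}).
One family of classes covers both forms of that bound.

\begin{definition}[Diffusion Strength]
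For $0<\tau\le\kappa\le\infty$, let $\Omega(\tau,\kappa)$ be the set of pairs $(\Phi,\mu)$, $\mu>0$, with
\[
(\Delta_\Phi)_{ii}\le\tau\mu\ \text{ at every node},\qquad k_\Phi(i,j)\le\kappa\mu\ \text{ on every edge}.
\]
Let $\gH(\tau,\kappa)$ be the class of DIGNNs with $(\Phi,\mu)\in\Omega(\tau,\kappa)$ and $g\in\mathcal O$.
Let $\gH_\mu$ be the class of DIGNNs that have a given $\mu$ and satisfy Assumption~\ref{as:norm}.
\end{definition}
By Lemma~\ref{lem:spec}, every model with $\lambda_\Phi/\mu\le\tau$ lies in $\gH(\tau,\infty)$, and $\gH_\mu\subseteq\gH(K/\mu,K/\mu)$.
The class $\gH(\infty,\infty)$ contains all DIGNNs of width $h$.
The next lemma is the usual personalized PageRank expansion \citep[see][]{gasteiger}.

\begin{lemma}[Well-Posedness for All $\mu$]\label{lem:conv}
Let $(\Phi,\mu)\in\Omega(\tau,\infty)$ with $\tau<\infty$, and put $\vartheta=\tau/(1+\tau)$. The matrices
\[
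M=I-\frac{\Delta_\Phi}{\tau\mu},\qquad R=\Big(I+\frac{\Delta_\Phi}\mu\Big)^{-1}=(1-\vartheta)\sum_{t\ge0}\vartheta^tM^t
\]
are stochastic, and $\|R-I\|_\infty\le2\vartheta$. Thus (\ref{eq:equi}) has the unique solution $Z=RX$. The damped iteration
\begin{equation}\label{eq:damped}
Z^{(0)}=X,\qquad Z^{(t+1)}=(1-\vartheta)X+\vartheta MZ^{(t)}
\end{equation}
satisfies $\max_i\|z_i^{(T)}-z_i\|\le2c_X\vartheta^{T+1}$.
\end{lemma}

\subsection{Memorization by a learned vertex metric}
\begin{proposition}[No Dimension-Free Bound]\label{prop:counter}
For every sufficiently large even $n$ there is an instance on the unweighted star, with $m=u$, $d=n$, $h=2$, $q=0$, $c_X=c_\chi=c_\phi=\rho=1$ and $\mu=4>\lambda_0$, with the following property.
For every split, some $f\in\gH_\mu$ satisfies
\[
L_u(f)-\widehat L_m(f)\ge1/12.
\]
The three weight matrices of $f$ have Frobenius norm at most one.
The same conclusion holds for the two-step iterate $X-\mu^{-1}\Delta_\Phi X$.
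\end{proposition}

\begin{remark}[The step that fails]
On this instance (\ref{eq:old}) is $O(n^{-1/2})$ for fixed $\delta$, so it is false.
Its proof uses $\E\|\sigma^\top U\|\le\|U\|_F$ for a vector $\sigma$ of random signs.
This is valid for a fixed matrix $U$, but it is applied with a supremum over $\Phi$ inside the expectation.
\end{remark}

\section{Generalization of Dirichlet Implicit Graph Neural Networks}\label{sec:gen}
\subsection{Upper bounds}
\begin{theorem}[Generalization at Every Diffusion Strength]\label{thm:main}
Let $0<\tau\le\kappa\le\infty$ and
\[
\Lambda=\min\big\{(1+\tau)\log(1+\kappa/\tau),\ \log n\big\},
\]
with $\Lambda=\log n$ if $\kappa=\infty$. With probability at least $1-\delta$,
\[
\Gap(\gH(\tau,\kappa))\le C\rho c_X\,(1\wedge\tau)\Big(1\wedge\sqrt{\frac{p\Lambda}N}\Big)+\Gamma_\delta .
\]
In particular, for every $\mu>0$, with probability at least $1-\delta$,
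\begin{equation}\label{eq:three}
\Gap(\gH_\mu)\le C\rho c_X\sqrt{\frac pN}\,\min\Big\{\frac K\mu,\sqrt{\frac K\mu},\sqrt{\log n}\Big\}+\Gamma_\delta .
\end{equation}
\end{theorem}

The two terms in $\Lambda$ have different origins.
The equilibrium averages the embeddings over a random walk of about $\tau$ steps.
Each step can raise the probability of a transition by a factor of at most $1+\kappa/\tau$ relative to a fixed reference walk, and this gives the first term.
For the second, we show that $R$ is a Lipschitz function of truncated ratios of edge and vertex weights, with a constant that is polynomial in $n$ and independent of $\mu$.

\begin{remark}[Convergence and generalization]
Taking $\tau=\kappa=\infty$ bounds the gap by $C\rho c_X\sqrt{p\log n/N}+\Gamma_\delta$ for all $\Phi$ and $\mu$ at once.
This includes models whose undamped fixed-point iteration diverges.
Fast convergence is therefore not necessary for the equilibrium to generalize.
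\end{remark}

Under the norm constraints, $p$ can be replaced by $d$ at a logarithmic price.

\begin{theorem}[Width-Free Bound]\label{thm:width}
For every $\mu>0$ and every width, with probability at least $1-\delta$,
\[
\Gap(\gH_\mu)\le C\rho c_X\,\frac{K_+}{\mu}\sqrt{\frac dN}\,\log^2n+\Gamma_\delta .
\]
\end{theorem}

\begin{theorem}[Finitely Many Iterations]\label{thm:finite}
Let $0<\tau<\infty$, $\tau\le\kappa\le\infty$ and $T\ge1$.
For real $t\ge1$ put $\Lambda_t=\min\{t\log(1+\kappa/\tau),\log(nt)\}$.
Replace the equilibrium in $\gH(\tau,\kappa)$ by an iterate $Z^{(T)}$.
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item For the iteration $Z^{(0)}=0$, $Z^{(t+1)}=X-\mu^{-1}\Delta_\Phi Z^{(t)}$ of \citet{fu},
\[
\Gap\le C\rho c_X\sqrt{\frac pN}\,\sum_{t=1}^{T-1}(2\tau)^t\sqrt{\Lambda_t}+\Gamma_\delta .
\]
\item For the damped iteration (\ref{eq:damped}), $\Gap\le C\rho c_X(1\wedge\tau)\sqrt{p\Lambda_{1+\tau}/N}+\Gamma_\delta$.
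\end{enumerate}
\end{theorem}
For $\gH_\mu$, the sum in the first bound is at most $\sum_{t=1}^{T-1}\sqrt t\,(\lambda_0/\mu)^t$.

\subsection{Lower bounds}
\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $n\ge16$, $1\le m<n$, $d\ge3$, $h\ge1$ and $0<\tau\le\kappa<\infty$.
In each of the two cases below, there are an instance with $c_X=\rho=1$ and $q=0$, constants $c_\chi,c_\phi,\mu$ with $K/\mu\le\kappa$, and a finite class $\gH'\subseteq\gH_\mu\cap\gH(\tau,\kappa)$ such that
\[
\E\Gap(\gH')\ge c\,(1\wedge\tau)\bigg(1\wedge\sqrt{\frac vN\min\Big\{(1+\tau)\log\Big(1+\frac\kappa\tau\Big),\ \log\Big(2+\frac nv\Big)\Big\}}\bigg).
\]
\begin{enumerate}
\item $v=d$. Here $c_\chi=c_\phi=1$, all models in $\gH'$ have $\lambda_\Phi/\mu\le\tau$, and $\mu=1/\kappa$ if $\tau=\kappa$.
\item $v=p$, provided that $\tau=\kappa$.
\end{enumerate}
\end{theorem}
In both constructions the diffusion descends a tree and reads one digit of a parameter at each level.
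The number of digits it can read is limited by the length of the walk and by the size of the tree.
These limits are the two terms of the minimum.

\begin{corollary}[Exact Order of the Gap]\label{cor:sharp}
Fix $m,u,d,h$ with $n\ge16$ and $d\ge3$, and fix $\kappa>0$.
Let $\mathfrak G$ be the supremum of $\E\Gap(\gH_\mu)$ over all instances with $c_X=\rho=1$ and $q=0$, and all $c_\chi,c_\phi,\mu$ with $K/\mu\le\kappa$.
If $\kappa\le1$, or if $p\le n^{1-\gamma}$ for some $\gamma>0$, then
\[
\mathfrak G\asymp\frac1{\sqrt N}+(1\wedge\kappa)\Big(1\wedge\sqrt{\frac{p\min\{1+\kappa,\log n\}}N}\Big).
\]
The implied constants are absolute in the first case and depend only on $\gamma$ in the second.
\end{corollary}

\begin{remark}[Sharpness of the other bounds]
For $c_\chi=c_\phi=c_X=1$, $\mu\ge1$ and $d\le N$, case~1 gives the lower bound $c\mu^{-1}\sqrt{d/N}$.
Hence Theorem~\ref{thm:width} is optimal there up to $\log^2n$.
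For bounded width and $d\le n^{1-\gamma}$, case~1 matches Theorem~\ref{thm:main} for every pair $(\tau,\kappa)$.
In particular, $\log n$ cannot be removed when only $\lambda_\Phi/\mu$ is constrained.
\end{remark}

\section{Conclusion}
The DIGNN equilibrium generalizes at every diffusion strength, and the worst-case cost of learning its Laplacian passes through linear, square-root and saturated regimes.
Our analysis keeps the input embeddings fixed and does not optimize constants.
The upper and lower bounds can differ when $\kappa$ is large and $p=n^{1-o(1)}$, and for wide models with $\tau\ll\kappa$.
The graphs in Theorem~\ref{thm:lower} have widely varying edge weights, so better rates may hold for restricted families of graphs.

\clearpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Theorems and Proofs}
\subsection{Theorems and proofs in Section~\ref{sec:diff}}
\subsubsection{Proof of Lemma~\ref{lem:spec}}
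\begin{proof}
The matrix $\diag(\chi)^{1/2}\Delta_\Phi\diag(\chi)^{-1/2}$ is symmetric and has the same diagonal and spectrum as $\Delta_\Phi$.
Hence $\max_i(\Delta_\Phi)_{ii}\le\lambda_\Phi\le\|\Delta_\Phi\|_\infty=2\max_i(\Delta_\Phi)_{ii}$.

Under Assumption~\ref{as:norm} we have $a_i\le\bar a$ and $b_{ij}\le\alpha a_i$, so $k_\Phi(i,j)\le\tanh(\alpha a_i)/\tanh a_i$. The function
\begin{equation}\label{eq:elastic}
a\,\frac{d}{da}\log\tanh a=\frac{2a}{\sinh2a}
\end{equation}
is decreasing with values in $(0,1)$. Therefore $\tanh(\alpha a)/\tanh a$ is monotone in $a$.
Its supremum on $(0,\bar a]$ is the larger of its two endpoint values, which is $K$.
Since $P$ is stochastic, $(\Delta_\Phi)_{ii}\le K$.
The remaining inequalities follow from $\tanh a\le a\le\sinh a$, and from $\tanh(\alpha a)\le\max\{1,\alpha\}\tanh a$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:conv}}
\begin{proof}
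The Laplacian has zero row sums, nonpositive off-diagonal entries and diagonal entries at most $\tau\mu$. So $M$ is stochastic.
The identity $I+\Delta_\Phi/\mu=(1+\tau)(I-\vartheta M)$ gives the series for $R$.
Finally, $R-I=\vartheta(MR-I)$ and $Z^{(T)}-Z=(\vartheta M)^T(I-R)X$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
Let node $1$ be the centre of the star, and let $x_i=e_i$ and $y_i=0$ for all $i$.
Let $g(z)$ be the first coordinate of $z$ clipped to $[0,1]$, and use the absolute loss.
Note that $\lambda_0=2\cosh1<4$.

Given a split, put $t_i=1$ at test leaves and $t_i=1/n$ at training leaves. Take $\Theta_\varphi=0$, $\Theta_\phi=\diag(1,0)$ and
\[
\Theta_\chi e_1=(1/2,0)^\top,\qquad \Theta_\chi e_i=\frac1{2\sqrt n}\Big(t_i,\sqrt{1-t_i^2}\Big)^\top\quad(i\ge2).
\]
All three Frobenius norms are at most one. Put $k_*=\frac12\tanh(1/\epsilon)>0.38$. Uniformly over leaves and splits,
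\[
k_\Phi(i,1)=2k_*\frac{\tanh(t_i/(4\sqrt n))}{\tanh(1/(2\sqrt n))}=k_*t_i+o(1),\qquad k_\Phi(1,i)=O(n^{-1/2}).
\]
The first coordinates $z_{i1}$ lie in $[0,1]$ because $R$ is stochastic.
Equation (\ref{eq:equi}) at the centre gives $z_{11}=1-o(1)$.
At a leaf it gives $z_{i1}=z_{11}k_\Phi(i,1)/(4+k_\Phi(i,1))$.
The centre contributes $O(1/n)$ to either average, so
\[
L_u-\widehat L_m=\frac{k_*}{4+k_*}+o(1)>\frac1{12}
\]
for large $n$. For the two-step iterate, $z_{i1}=k_\Phi(i,1)/4$ at every leaf, and the gap is $k_*/4+o(1)$.
\end{proof}

\subsection{Theorems and proofs in Section~\ref{sec:gen}}
\subsubsection{Results from the literature}
We use the following facts.
\begin{enumerate}
\item[(F1)] For $s\ge v$, any $s$ real polynomials of degree at most $D$ in $v$ variables take at most $(8eDs/v)^v$ sign vectors in $\{-,0,+\}^s$ \citep{warren,goldberg}.
\item[(F2)] A $[0,1]$-valued class of pseudo-dimension at most $v$ has an $\eta$-cover in $L^1(Q)$ of size at most $e(v+1)(2e/\eta)^v$, for every probability measure $Q$ and $\eta\in(0,1]$ \citep{haussler}.
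\item[(F3)] A convex function of the sum of $N$ vectors drawn without replacement from a finite population has expectation no larger than under drawing with replacement \citep[Theorem~4]{hoeffding}. See \citet{gross} for the vector form.
\item[(F4)] Let $\mathcal A\subseteq[0,1]^N$ have covering numbers $\gN(\varepsilon)$ in the norm $N^{-1/2}\|\cdot\|$. For independent random signs $\sigma_i$ and any $\varepsilon_0\in[0,1]$, Dudley's inequality gives
\[
\E\sup_{v\in\mathcal A}\Big|\frac1N\sum_i\sigma_iv_i\Big|\le C\varepsilon_0+\frac C{\sqrt N}\Big(1+\int_{\varepsilon_0}^1\sqrt{\log\gN(\varepsilon)}\,d\varepsilon\Big).
\]
For this, symmetrization and the bounded differences inequality, see \citet[Chapters~2, 4 and~5]{wainwright}.
\item[(F5)] In a finite connected graph with positive edge weights, draw a spanning tree with probability proportional to the product of its weights. Its path from $i$ to $o$ has the law of the loop erasure of the weighted random walk from $i$ stopped at $o$ \citep{wilson}.
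\item[(F6)] For $s\ge2$ Euclidean vectors and $\eta\in(0,1/2]$, some linear map into dimension at most $C\eta^{-2}\log s$ preserves all their squared norms up to factors in $[1-\eta,1+\eta]$ \citep{jl}.
\end{enumerate}

\subsubsection{From covering numbers to the gap}
For a probability vector $\nu$ on $[n]$, define the seminorm
\[
\|B\|_\nu=\Big(\sum_i\nu_i\|B_{i,:}\|_1^2\Big)^{1/2}\le\|B\|_\infty .
\]
Centres of covers need not belong to the set being covered.

\begin{lemma}[Chaining for a Random Split]\label{lem:chain}
Let $\mathcal B$ be a set of $n\times n$ matrices.
Suppose that, for every $\nu$ and $\varepsilon>0$, it has an $\varepsilon$-cover in $\|\cdot\|_\nu$ of size at most $\gN(\varepsilon)$.
Fix $\varepsilon_0\ge0$.
With probability at least $1-\delta$, the predictors $i\mapsto g((BX)_{i,:})$, $B\in\mathcal B$, $g\in\mathcal O$, satisfy
\[
\Gap\le C\rho c_X\Big(\varepsilon_0+\frac1{\sqrt N}\int_{\varepsilon_0}^\infty\sqrt{\log\gN(\varepsilon)}\,d\varepsilon\Big)+\Gamma_\delta .
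\]
\end{lemma}
\begin{proof}
Let $\mathcal A\subseteq[0,1]^n$ be the set of loss vectors. Let $S$ be the training set if $m\le u$, and the test set otherwise. Then
\begin{equation}\label{eq:split}
\Gap=\frac n{n-N}\Psi,\qquad \Psi=\sup_{v\in\mathcal A}\Big|\frac1N\sum_{i\in S}v_i-\frac1n\sum_{i=1}^nv_i\Big|,\qquad 1\le\frac n{n-N}\le2.
\end{equation}
Let $\Psi'$ be the same supremum for $N$ independent uniform nodes.
For $t>0$, the quantity $e^{t\Psi}$ is a convex function of $\sum_{i\in S}e_i$. By (F3) and bounded differences,
\[
\E e^{t\Psi}\le\E e^{t\Psi'}\le\exp\big(t\,\E\Psi'+t^2/(8N)\big).
\]
Thus $\Psi\le\E\Psi'+\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$.

Let $\nu$ be the empirical measure of the independent sample.
Replace first $g$ by a point of its net, and then $B$ by a centre $B'$ of the cover.
The second replacement changes the loss at $i$ by at most $\rho c_X\|(B-B')_{i,:}\|_1$.
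So $\mathcal A$ has a $2\rho c_X\varepsilon$-cover in $L^2(\nu)$ of size at most $\gN(\varepsilon)(3/(1\wedge\varepsilon))^q$.
Symmetrization and (F4) now bound $\E\Psi'$; if $2\rho c_X\varepsilon_0>1$ there is nothing to prove.
The second factor contributes at most $C(1+\rho c_X)\sqrt q$ to the integral in (F4).
\end{proof}

\subsubsection{Entropy of the kernel}
For the upper bounds we enlarge the parameter space.
We replace $(\Theta_\chi,\Theta_\phi\Theta_\chi,\Theta_\varphi)$ by three unrelated matrices $(U_1,U_2,U_3)$, so that
\[
a_i=\|U_1x_i\|>0,\qquad b_{ij}=|\langle U_2x_i,U_2x_j\rangle|,\qquad \omega_{ij}=(\|U_3(x_i-x_j)\|+\epsilon)^{-1}.
\]
The definition of $\Omega(\tau,\kappa)$ and Lemma~\ref{lem:conv} carry over unchanged.
Only the Gram matrices $U_l^\top U_l$ matter, so we may assume that each $U_l$ has $d\wedge h$ rows.
The parameter $\theta=(U_1,U_2,U_3,\mu)$ then has $3p+1$ coordinates.

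Call a function of $\theta$ a \emph{monomial} if it has the form
\[
F(\theta)=c_F\,\mu^{\iota_0}\prod_{l=1}^4(\tanh G_l(\theta))^{\iota_l},
\]
where $c_F>0$, $\iota_l\in\{-1,0,1\}$, and each $G_l$ is one of the functions $a_i,b_{ij},\omega_{ij}$.

\begin{lemma}[Entropy of Truncated Monomials]\label{lem:mono}
Let $Q$ be a probability measure on finitely many monomials, and let $\Omega$ be a set of parameters on which they are all defined.
For $\eta\in(0,1]$, there is a partition of $\Omega$ into at most $(2/\eta)^{Cp}$ cells such that any $\theta,\theta'$ in the same cell satisfy
\[
\E_{F\sim Q}\big|(1\wedge F(\theta))-(1\wedge F(\theta'))\big|\le\eta .
\]
\end{lemma}
\begin{proof}
Write $\tanh y=(1\wedge y)\psi(y)$, with $\psi(0)=1$.
The function $\psi$ decreases on $[0,1]$, increases on $[1,\infty)$, and takes values in $[3/4,1]$.
Let $F^0$ be $F$ with each $\tanh y$ replaced by $1\wedge y$. Since $4(3/4)^4>1$,
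\[
1\wedge F=1\wedge\Big((4\wedge F^0)\prod_{l=1}^4\psi(G_l)^{\iota_l}\Big).
\]
This is a $C$-Lipschitz function of the five quantities $4\wedge F^0$ and $\psi(G_l)^{\iota_l}$, all of which lie in $[0,4]$.
Regard each quantity as a class of functions of $F$, indexed by $\theta$.

We claim that each class has pseudo-dimension at most $Cp$.
Every $G_l$ equals $\sqrt y$, $|y|$ or $1/(\sqrt y+\epsilon)$, where $y$ is a quadratic polynomial in $\theta$.
A superlevel set of $\psi^{\pm1}$ is a union of at most two intervals.
Hence the condition that one of the five quantities exceeds a threshold is given by one of finitely many semialgebraic formulas.
Its variables are $\mu$, the four quadratic polynomials, and the constants $c_F$, $\epsilon$, the threshold and the interval endpoints.
By quantifier elimination, it is a Boolean combination of at most $C$ polynomial sign conditions in $\theta$ of degree at most $C$.
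If $s\ge3p+1$ monomials are pseudo-shattered, (F1) gives $2^s\le(Cs/(3p+1))^{3p+1}$. Thus $s\le Cp$.

Apply (F2) to each of the five classes at scale $c\eta$, and take the common refinement of the resulting partitions.
\end{proof}

\subsubsection{Entropy of the diffusion}
A prime denotes a quantity evaluated at a second parameter $\theta'$.

\begin{lemma}[Entropy of $t$ Steps]\label{lem:powers}
Let $\tau<\infty$, let $t\ge1$ be an integer, and let $\eta\in(0,1]$. The set $\Omega(\tau,\kappa)$ has the following partitions.
\begin{enumerate}
\item One with at most $(nt/\eta)^{Cp}$ cells, within which $\max_{s\le t}\|M^s-M'^s\|_\infty\le\eta$.
\item If $\beta=\kappa/\tau<\infty$, then for each $\nu$, one with at most $((1+\beta)^t/\eta)^{Cp}$ cells, within which $\max_{s\le t}\|M^s-M'^s\|_\nu\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since the rows of $M-M'$ sum to zero, $\|(M-M')_{i,:}\|_1\le2\sum_{j\ne i}|M_{ij}-M'_{ij}|$. We also have
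\begin{equation}\label{eq:tele}
M^s-M'^s=\sum_{l=0}^{s-1}M^l(M-M')M'^{\,s-1-l}.
\end{equation}
Right multiplication by a stochastic matrix does not increase the $\ell_1$ norm of a row.

(1) On an edge with $i\ne j$, the entry $M_{ij}=P_{ij}k_\Phi(i,j)/(\tau\mu)$ is a monomial with value in $[0,1]$.
Let $Q$ be uniform over these entries.
By (\ref{eq:tele}), $\|M^s-M'^s\|_\infty\le2tn^2\,\E_Q|M_{ij}-M'_{ij}|$.
Apply Lemma~\ref{lem:mono} at scale $\eta/(2tn^2)$.

(2) On an edge, $\bar k_{ij}=k_\Phi(i,j)/(\kappa\mu)$ is a monomial with value in $[0,1]$, and $M_{ij}=\beta P_{ij}\bar k_{ij}$ for $i\ne j$.
Therefore $M\le I+\beta P$ entrywise, for every parameter.
The row vector
\[
\tilde\nu=\sum_{l=0}^{t-1}\nu(I+\beta P)^l
\]
does not depend on the parameter and has total mass at most $(1+\beta)^t/\beta$.
Let $Q(i,j)$ be proportional to $\tilde\nu_iP_{ij}$. By (\ref{eq:tele}), for $s\le t$,
\[
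\sum_i\nu_i\|(M^s-M'^s)_{i,:}\|_1\le\sum_i\tilde\nu_i\|(M-M')_{i,:}\|_1\le2(1+\beta)^t\,\E_Q|\bar k_{ij}-\bar k'_{ij}| .
\]
Each row norm on the left is at most $2$, so $\|M^s-M'^s\|_\nu^2$ is at most twice the right side.
Apply Lemma~\ref{lem:mono} at scale $\eta^2/(4(1+\beta)^t)$.
\end{proof}

\begin{lemma}[General Filters]\label{lem:filter}
Let $\tau<\infty$ and let $(\alpha_t)_{t\ge0}$ be a fixed absolutely summable sequence.
With probability at least $1-\delta$, the models with representations $\sum_t\alpha_tM^tX$ and parameters in $\Omega(\tau,\kappa)$ satisfy
\[
\Gap\le C\rho c_X\sqrt{p/N}\,\sum_{t\ge1}|\alpha_t|\sqrt{\Lambda_t}+\Gamma_\delta .
\]
\end{lemma}
\begin{proof}
Put $V=\sum_{t\ge1}|\alpha_t|$. Every filter is within distance $V$ of $\alpha_0I$, so one ball suffices at radii at least $V$.
For $0<\varepsilon<V$, let $t(\varepsilon)\ge1$ be the least $t$ with $\sum_{s>t}|\alpha_s|\le\varepsilon$.
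Take the better of the partitions in Lemma~\ref{lem:powers}, with $t=t(\varepsilon)$ and $\eta=\varepsilon/V$.
Within a cell, the terms up to $t(\varepsilon)$ differ by at most $\varepsilon$ in total, and the tails by at most $2\varepsilon$. Hence
\[
\log\gN(3\varepsilon)\le Cp\big(\Lambda_{t(\varepsilon)}+\log(V/\varepsilon)\big).
\]
The set $\{\varepsilon:t(\varepsilon)=t\}$ has length $|\alpha_t|$.
Also $\int_0^V\sqrt{\log(V/\varepsilon)}\,d\varepsilon\le V$ and $\Lambda_t\ge\log2$.
Lemma~\ref{lem:chain} with $\varepsilon_0=0$ completes the proof.
\end{proof}

\subsubsection{Entropy of the equilibrium, uniformly in $\mu$}
\begin{lemma}[Stability of Random Spanning Trees]\label{lem:tree}
Consider a connected graph with $n+1$ vertices and at most $n^2$ edges.
For positive edge weights $w$, let $\Pr_w$ be the spanning tree distribution in (F5).
For every event $\mathcal A$ and all positive $w,w'$,
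\[
|{\Pr}_w(\mathcal A)-{\Pr}_{w'}(\mathcal A)|\le n^5\sum_{e,f}\Big|\Big(1\wedge\frac{w_e}{w_f}\Big)-\Big(1\wedge\frac{w'_e}{w'_f}\Big)\Big|,
\]
where the sum is over ordered pairs of edges.
\end{lemma}
\begin{proof}
Number the edges so that $w_1\ge w_2\ge\cdots$. Put $\varrho_l=w_{l+1}/w_l$ and $S_l=\{1,\dots,l\}$.
Let $r_l$ be the largest size of a forest contained in $S_l$.
For a spanning tree $\mathcal T$ define its deficit $Y_l(\mathcal T)=r_l-|\mathcal T\cap S_l|\in\{0,\dots,n\}$.
Since $w_e=w_1\prod_{l<e}\varrho_l$, the probability of $\mathcal T$ is proportional to $\prod_l\varrho_l^{Y_l(\mathcal T)}$. Consequently
\[
\Big|\frac{\partial\Pr_w(\mathcal A)}{\partial\varrho_l}\Big|=\frac{|\mathrm{Cov}(\mathbf 1_{\mathcal A},Y_l)|}{\varrho_l}\le\frac{\E Y_l}{\varrho_l}.
\]
Suppose $Y_l(\mathcal T)>0$. Then some $e\in S_l$ joins two components of $\mathcal T\cap S_l$.
The path in $\mathcal T$ between the endpoints of $e$ contains an edge $f\notin S_l$.
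The spanning tree $\mathcal T+e-f$ has at least $1/\varrho_l$ times the weight of $\mathcal T$.
Any tree arises in this way from at most $n^4$ trees.
Thus $\Pr_w(Y_l>0)\le n^4\varrho_l$, and the derivative above is at most $n^5$.

Now follow the path $w_e(t)=w_e^{1-t}(w'_e)^t$, $0\le t\le1$.
The interval splits into finitely many pieces, on each of which one ordering of the edges is valid.
On each piece the $\varrho_l$ are functions of the form $1\wedge(w_e(t)/w_f(t))$, for distinct ordered pairs $(e,f)$.
Each such function is monotone on all of $[0,1]$.
Integrating the derivative bound proves the lemma.
\end{proof}

\begin{lemma}[Entropy of Resolvents]\label{lem:resolvent}
For $0<\tau\le\infty$ and $\eta\in(0,1]$, the matrices $R$ with parameters in $\Omega(\tau,\infty)$ have a $(1\wedge\tau)\eta$-cover in $\|\cdot\|_\infty$ of size at most $(n/\eta)^{Cp}$.
\end{lemma}
\begin{proof}
If $\tau\le1$, use $R-R'=\tau R(M-M')R'$ and the first part of Lemma~\ref{lem:powers} with $t=1$.

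If $\tau>1$, we cover the resolvents of all parameters.
All $x_i$ are nonzero because $a_i>0$. So $\langle U_2x_i,U_2x_j\rangle$ is a nonzero polynomial in $U_2$, and the parameters with all $b_{ij}>0$ are dense.
Since $R$ is continuous, a finite cover by closed balls for these parameters is a cover for all parameters.

Delete any loops of $\mathcal G$ and join a new vertex $o$ to every node. Assign the weights
\[
w_{ij}=A_{ij}\tanh\omega_{ij}\tanh b_{ij},\qquad w_{io}=\mu D_i\tanh a_i .
\]
The equation $(I+\Delta_\Phi/\mu)R=I$ reads
\[
\Big(w_{io}+\sum_{l\in[n]\setminus\{i\}}w_{il}\Big)R_{ij}=w_{io}\mathbf 1_{i=j}+\sum_{l\in[n]\setminus\{i\}}w_{il}R_{lj}.
\]
These are the first-step equations for the probability that the weighted walk from $i$ first enters $o$ through the edge $jo$.
Loop erasure keeps that last edge.
By (F5), $R_{ij}$ is the probability that the tree path from $i$ to $o$ ends with $jo$.

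Every ratio $w_e/w_f$ is a monomial. With $Q$ uniform over ordered pairs of edges, Lemma~\ref{lem:tree} gives
\[
\|R-R'\|_\infty\le n^{10}\,\E_Q\big|(1\wedge (w_e/w_f))-(1\wedge (w'_e/w'_f))\big| .
\]
Apply Lemma~\ref{lem:mono} at scale $\eta/n^{10}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We prove three deterministic upper bounds, each valid with probability $1-\delta$, and use the smallest.

All resolvents lie within $2(1\wedge\tau)$ of $I$.
Lemma~\ref{lem:chain} with $\varepsilon_0=2(1\wedge\tau)$ gives $C\rho c_X(1\wedge\tau)+\Gamma_\delta$.

The same lemma with $\varepsilon_0=0$, together with Lemma~\ref{lem:resolvent}, gives $C\rho c_X(1\wedge\tau)\sqrt{p\log n/N}+\Gamma_\delta$.

If $\kappa<\infty$, apply Lemma~\ref{lem:filter} with $\alpha_t=(1-\vartheta)\vartheta^t$.
Here $\sum_{t\ge1}\alpha_t=\vartheta$ and $\sum_tt\alpha_t=\tau$. By the Cauchy--Schwarz inequality,
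\[
\sum_{t\ge1}\alpha_t\sqrt{\Lambda_t}\le\sqrt{\vartheta\tau\log(1+\kappa/\tau)}\le(1\wedge\tau)\sqrt{(1+\tau)\log(1+\kappa/\tau)} .
\]
This is the third bound. Taking $\tau=\kappa=K/\mu$ yields (\ref{eq:three}).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:width}}
\begin{proof}
Put $\kappa_+=K_+/\mu$. Fix a model in $\gH_\mu$ and $\eta\in(0,1/2]$.
Let $v_i$ be the unit vector in the direction of $U_2x_i$, or zero if $U_2x_i=0$.
Apply (F6) to the vectors $U_1x_i$, $U_3(x_i-x_j)$ and $v_i\pm v_j$.
This gives a matrix $\Pi$ with $h'\le C\eta^{-2}\log n$ rows. Set $U'_l=\Pi U_l$.

By (\ref{eq:elastic}), $\tanh a_i$ and $\tanh\omega_{ij}$ change by factors in $[1-\eta,(1-\eta)^{-1}]$.
By polarization, $|b_{ij}-b'_{ij}|\le\eta\|U_2x_i\|\|U_2x_j\|\le\eta\alpha a_i$.
Since $b_{ij}\le\alpha a_i$ and $\alpha a_i/\tanh a_i\le K_+$, the kernel changes by at most $C_1\eta K_+$, for an absolute constant $C_1$.
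The resolvent identity gives $\|R-R'\|_\infty\le2C_1\eta\kappa_+$.

The new parameter lies in $\Omega((1+C_1)\kappa_+,\infty)$ for width $h'$.
By Lemma~\ref{lem:resolvent}, the resolvents of $\gH_\mu$ therefore satisfy
\[
\log\gN(C_2\kappa_+\eta)\le Cd\,\eta^{-2}\log n\,\log(n/\eta),\qquad 0<\eta\le1/2,
\]
for an absolute constant $C_2\ge4$. One ball suffices at radius $2\kappa_+$.
Lemma~\ref{lem:chain} with $\varepsilon_0=C_2\kappa_+/n$ bounds the gap by
\[
C\rho c_X\kappa_+\Big(\frac1n+\sqrt{\frac dN}\,\log n\int_{1/n}^{1/2}\frac{d\eta}\eta\Big)+\Gamma_\delta .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
The first iteration has the filter $\sum_{t<T}\tau^t(M-I)^t$.
Its $t$-th term is a polynomial in $M$ of degree $t$ whose absolute coefficients sum to $(2\tau)^t$.
Since $\Lambda_t$ is increasing, Lemma~\ref{lem:filter} gives the first claim.

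For (\ref{eq:damped}), the coefficients form the law of $G\wedge T$, where $\Pr(G=t)=(1-\vartheta)\vartheta^t$.
We have $\Pr(G\ge1)=\vartheta$ and $\E[G\mid G\ge1]=1+\tau$.
The function $\sqrt{\Lambda_t}$ is increasing and concave on $[1,\infty)$.
Jensen's inequality gives $\sum_{t\ge1}\alpha_t\sqrt{\Lambda_t}\le\vartheta\sqrt{\Lambda_{1+\tau}}$, and Lemma~\ref{lem:filter} applies again.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{lemma}[Independently Controlled Groups]\label{lem:groups}
Consider $W$ disjoint groups of $n_0\le n/2$ nodes each, with $Wn_0\ge n/4$, and let $\sigma>0$.
For $\xi\in\{0,1\}^W$, take the loss vector that equals $\sigma\xi_l$ on group $l$ and zero outside the groups.
The class of these $2^W$ vectors satisfies $\E\Gap\ge c\sigma(1\wedge\sqrt{W/N})$.
\end{lemma}
\begin{proof}
Let $S$ be as in (\ref{eq:split}).
Let $Y_l$ be the number of its nodes in group $l$, minus the mean $\bar n=Nn_0/n\ge N/(4W)$.
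Selecting either all positive or all negative $Y_l$ gives $\Gap\ge\frac\sigma{2N}\sum_l|Y_l|$.

The hypergeometric variance is $\E Y_l^2=\bar n(1-n_0/n)(n-N)/(n-1)\ge\bar n/4$.
By (F3), $\E Y_l^4$ is at most the corresponding binomial moment, which is at most $\bar n+3\bar n^2$. H\"older's inequality gives
\[
\E|Y_l|\ge\frac{(\E Y_l^2)^{3/2}}{(\E Y_l^4)^{1/2}}\ge\frac{\bar n\wedge\sqrt{\bar n}}{16}.
\]
Summing over $l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Sizes.}
In case 1 let $J_0=d-2$.
In case 2 let $d_1=h\wedge\lfloor(d-1)/2\rfloor$, $d_2=d-1-d_1$ and $J_0=d_1d_2$.
In both cases $v/12\le J_0\le v$. Define
\begin{gather*}
J=J_0\wedge\lfloor n/16\rfloor,\qquad s_0=\max\{1,\lfloor\log_4(n/(8J_0))\rfloor\},\qquad s=s_0\wedge\lfloor\log_2(2\kappa/\tau)\rfloor,\\
H=\max\{1,\lfloor\tau\rfloor\}\wedge\lfloor s_0/s\rfloor,\qquad W=JsH .
\end{gather*}
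Then $1\le sH\le s_0$, and $s=1$ if $\tau=\kappa$. We have
\begin{equation}\label{eq:size}
4W2^{sH}\le n/2 .
\end{equation}
Indeed, the left side is $8J$ if $s_0=1$, and is at most $4J_04^{s_0}$ otherwise.
Also, either $sH\ge s_0/2$ or $sH\ge\frac16(1+\tau)\log(1+\kappa/\tau)$.
Moreover $s_0\ge c\log(2+n/v)$, and $W\ge n/32$ if $J<J_0$.
It therefore suffices to realize the loss vectors of Lemma~\ref{lem:groups} to arbitrary accuracy, with this $W$ and with $\sigma\ge c(1\wedge\tau)$.

\textbf{The graph.}
Let $\zeta>0$ be small. All limits below are as $\zeta\to0$, with the other quantities fixed.
For each $(j,l)\in[J]\times[sH]$, take a complete $2^s$-ary tree of depth $H$.
Its vertices are the words $\pi$ of length at most $H$ over $\{0,\dots,2^s-1\}$.
A leaf is also a string of $sH$ bits, and we call it \emph{marked} if its $l$-th bit is one.
In case 1, attach one pendant vertex below each leaf.
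In case 2, subdivide every edge by a new vertex, called a \emph{gate}.
In either case each tree has at most $4\cdot2^{sH}$ vertices other than its root.

Replace each root by $n_0=\lfloor n/(2W)\rfloor$ copies with the same neighbours and the same embedding.
These copies form the $W$ groups.
By (\ref{eq:size}), $Wn_0\ge n/4$ and at most $n$ vertices have been used.
Make the total exactly $n$ by adding further copies of one root, which belong to no group.

Give weight $\zeta^{-t}$ to the edges between levels $t-1$ and $t$ of each modified tree.
Connect the trees by edges of weight one.
At every vertex with children, $P$ then converges to the uniform distribution on those children.
At a bottom vertex it converges to the point mass on the parent.

One coordinate vector $e_*$ is reserved for the marks.
Let $g(z)$ be $\langle z,e_*\rangle$ clipped to $[0,1]$, and let $\ell(\hat y,y)=\max\{\hat y-y,0\}$.
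Give label $0$ to the nodes in the groups and label $1$ to all others, whose loss is therefore zero.

For $\xi\in\{0,1\}^W$, let $\pi^j$ be the word of length $H$ with bits $(\xi_{jl})_{l\le sH}$. Encode any word by the number
\[
[\pi]=\sum_{t=1}^{|\pi|}\pi_t\zeta^{2t}.
\]
We now choose embeddings that do not depend on $\xi$, and parameters that steer the diffusion in tree $(j,l)$ to the leaf $\pi^j$.
In both cases $K\le1$. Hence the rate $q_{ii'}=P_{ii'}k_\Phi(i,i')/\mu$ tends to zero whenever $P_{ii'}$ does.
We use $\|z_i\|\le1$ and the form
\begin{equation}\label{eq:rates}
\Big(1+\sum_{i'}q_{ii'}\Big)z_i=x_i+\sum_{i'}q_{ii'}z_{i'}
\end{equation}
of the equilibrium equation.

\textbf{Case 1.}
Name the coordinate vectors $e_0,f_1,\dots,f_{J_0},e_*$.
In tree $(j,l)$ give the root the embedding $e_0/2$. For a word $\pi$ of length $t\ge1$ put
\[
x_\pi=x_{\mathrm{parent}(\pi)}+\zeta^{2(H-t)+1}(f_j-[\pi]e_0).
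\]
The pendant below a leaf $\pi$ receives $x_\pi+\zeta e_0$. Finally add $e_*/2$ at each marked leaf.
For small $\zeta$ all norms are at most one.

Let $\Theta_\phi=I$. Let $\Theta_\chi$ and $\Theta_\varphi$ each have a single nonzero row, equal respectively to
\[
e_0^\top\qquad\text{and}\qquad\zeta^{-2H-2}\Big(e_0+\sum_{j\le J}[\pi^j]f_j\Big)^\top .
\]
Then $c_\chi=c_\phi=K=1$. Take $1/\mu=2^{s-1}\tau\le\kappa$.

On the edge into a word $\pi$ of length $t$,
\[
\|\Theta_\varphi(x_\pi-x_{\mathrm{parent}(\pi)})\|=\zeta^{-2t-1}\big|[\pi^j]-[\pi]\big| .
\]
This tends to zero if $\pi$ is a prefix of $\pi^j$, and to infinity otherwise.
On pendant edges the corresponding norm is $\zeta^{-2H-1}\to\infty$.
Also $a_i\to1/2$ and $b_{ii'}\to1/4$ everywhere. Put
\[
k_0=\tanh(1/\epsilon)\,\frac{\tanh(1/4)}{\tanh(1/2)}\in(0.4,0.54).
\]
The rate from each proper prefix of $\pi^j$ to the next prefix tends to $k_0\tau/2$, and all other rates tend to zero.
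By Lemma~\ref{lem:spec}, $\lambda_\Phi/\mu\le k_0\tau+o(1)\le\tau$.
So the models lie in $\gH_\mu\cap\gH(\tau,\kappa)$ for small $\zeta$.

Solve (\ref{eq:rates}) upwards from the leaf $\pi^j$. The loss on group $(j,l)$ converges to $\sigma\xi_{jl}$, where
\[
\sigma=\frac12\Big(\frac{k_0\tau}{2+k_0\tau}\Big)^H\ge\frac12\Big(\frac\tau{5+\tau}\Big)^H\ge c(1\wedge\tau).
\]
The last step uses $H\le\max\{1,\tau\}$.

\textbf{Case 2.}
Now the trees are binary.
Name the coordinate vectors $e_1,\dots,e_{d_1},f_1,\dots,f_{d_2},e_*$.
Identify the indices $j\in[J]$ with distinct pairs $(j_1,j_2)\in[d_1]\times[d_2]$.
In tree $(j,l)$, every vertex that is not a gate receives $e_{j_1}/2$.
The gate above a word $\pi$ of length $t$, with sibling $\bar\pi$, receives
\[
\tfrac12\zeta^{2(H-t)}(f_{j_2}-[\bar\pi]e_{j_1}).
\]
Add $e_*/2$ at each marked leaf and at the gate above it. For small $\zeta$ all norms are at most one.

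Put $\theta_j=[\pi^j]+\zeta^{2H+2}$, and $\theta_{(j_1,j_2)}=0$ for unused pairs.
With $\tilde e_1,\dots,\tilde e_h$ the coordinate vectors of $\R^h$, define $U\in\R^{h\times d}$ by
\[
Ue_{j_1}=\tilde e_{j_1},\qquad Uf_{j_2}=\sum_{j_1\le d_1}\theta_{(j_1,j_2)}\tilde e_{j_1},\qquad Ue_*=0 .
\]
Each $\theta_j-[\bar\pi]$ is a nonzero polynomial in $\zeta$, so $Ux_i\ne0$ for all $i$ when $\zeta$ is small. Take
\[
\Theta_\chi=LU,\qquad\Theta_\phi=2L^{-1}\zeta^{-H-1/2}I,\qquad\Theta_\varphi=0,\qquad\mu=1/\kappa,
\]
with $c_\chi=L\max_\xi\|U\|$ and $c_\phi=\|\Theta_\phi\|$.
Choose $L=L(\zeta)$ so large that $c_\phi^2c_\chi\le1$ and $a_i\ge1/\zeta$ for all $i$ and $\xi$.
Then $K\le1$ by Lemma~\ref{lem:spec}, and the models lie in $\gH_\mu\subseteq\gH(\kappa,\kappa)$.

On both tree edges at the gate above $\pi$,
\[
b_{ii'}=\zeta^{-2t-1}\big|\theta_j-[\bar\pi]\big| .
\]
Suppose that the parent of $\pi$ is a prefix of $\pi^j$.
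If $\pi$ is also a prefix, this quantity tends to infinity and the kernel tends to $k_1=\tanh(1/\epsilon)>2/3$.
Otherwise $\bar\pi$ is a prefix, and the kernel tends to zero.

Consider the path from a root copy to $\pi^j$.
The downward rates into gates tend to $k_1\kappa/2$, and the downward rates out of gates tend to $k_1\kappa$.
All other rates out of its vertices tend to zero, except the rate from the leaf back to the last gate.
The last gate and the leaf have the same mark. So (\ref{eq:rates}) shows that $\langle z_i,e_*\rangle\to\xi_{jl}/2$ at both.
Solving upwards, the loss on group $(j,l)$ converges to $\sigma\xi_{jl}$, where
\[
\sigma=\frac12\Big(\frac{k_1\kappa}{2+k_1\kappa}\Big)^H\Big(\frac{k_1\kappa}{1+k_1\kappa}\Big)^{H-1}\ge\frac12\Big(\frac\kappa{3+\kappa}\Big)^{2H-1}\ge c(1\wedge\kappa).
\]

\textbf{Conclusion.}
There are finitely many vectors $\xi$ and finitely many splits.
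In both cases $\E\Gap$ therefore converges to the expectation in Lemma~\ref{lem:groups}.
Fix $\zeta$ small enough that it is at least half of this limit.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:sharp}}
\begin{proof}
For the upper bound, integrate the tail bound of Theorem~\ref{thm:main} with $\tau=\kappa$.

For the lower bound, a constant output layer whose loss is one on $\lfloor n/2\rfloor$ nodes and zero elsewhere has expected gap at least $c/\sqrt N$. This is Lemma~\ref{lem:groups} with $W=1$.
Case 2 of Theorem~\ref{thm:lower} gives the second term, with $\log(2+n/p)$ in place of $\log n$.
If $\kappa\le1$, both versions of the minimum are of order one.
If $p\le n^{1-\gamma}$, then $\log(2+n/p)\ge\gamma\log n$.
The larger of the two lower bounds is at least half their sum.
\end{proof}

\end{document}
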